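# Copying with singleton kernels: a gap between linear and exponential growth

Claude

*Autonomous unpublished manuscript*

**Abstract** Primal distributional learners name each nonterminal by a finite set of tuples of strings, called its kernel. Clark and Yoshinaka left open whether a parallel multiple context-free grammar (PMCFG) with kernels of size one can generate a non-semilinear language. We show that it can, by an example whose dimension, rank, copying degree and alphabet size are all minimal.

We then prove a gap theorem for such languages. Consider the greatest number of occurrences of one letter in a word with at most $n$ occurrences of another. If this number is always finite, it is bounded, linear or exponential in $n$. In particular it is never quadratic. The theorem holds for arbitrary non-negative integer weights on letters, and it survives intersection with a regular language followed by a homomorphism. It excludes the standard formal models of Old Georgian case-stacking and Chinese number names. In contrast, under the same two operations, kernels of size two yield every PMCFG language.

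**Keywords** Grammatical inference · Finite kernel property · Copying · Semilinearity

## 1 Introduction and motivation

A learner that observes only strings needs some way of referring to the hidden categories of a grammar. Distributional learning offers two. The *dual* approach describes a nonterminal by a few contexts in which its yields occur. The *primal* approach describes it by a *kernel*: a few strings, or tuples of strings, whose common contexts are exactly those common to all of its yields. A grammar has the $s$-finite kernel property ($s$-FKP) if kernels of size at most $s$ suffice (Yoshinaka 2011). The case $s=1$ expresses the familiar idea that a category consists of whatever can stand in place of one typical expression. It is also the cheapest case, since $s$ is the exponent in the number of candidate nonterminals.

Clark and Yoshinaka (2014) extended the dual approach to PMCFGs, whose rules may copy strings. Their aim was to reach the non-semilinear constructions that have been claimed for some natural languages. In their Sect. 6.2 they observed that the obvious grammar for $\{a^{2^k}\mid k\ge0\}$ needs a kernel of size two, and reported that they had found no non-semilinear language with the 1-FKP. This suggests two questions. Can singleton kernels take us beyond semilinearity at all? If so, could well-chosen grammars with such kernels cover the linguistic examples?

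We answer the first question positively and the second negatively. The language
$$L_{\exp}=\{a^nb^m\mid n\ge1,\ 2\le m\le 2^n\}$$
has a grammar with the 1-FKP (Theorem 1). However, if the bound $2^n$ is replaced by $n^2$, $n\log n$ or $2^{\sqrt n}$, there is no such grammar, whatever its dimension, rank and copying degree. Nor can these variants be extracted from the language of such a grammar by regular intersection and homomorphism (Theorem 2). With kernels of size two, every PMCFG language can be so extracted (Theorem 3).

Section 2 describes the quantities that we measure, and Sect. 3 gives the definitions. Section 4 explains the argument informally, and Sect. 5 contains the proofs.

## 2 Language theory and linguistics

Arguments about the complexity of a natural language usually isolate one construction and then relabel its words. Accordingly, we call $h(L\cap R)$ a *fragment* of $L$ whenever $R$ is regular and $h$ is a homomorphism, possibly erasing.

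A *weight* is a homomorphism from $\Sigma^*$ to $(\mathbb N,+)$, such as length or the number of occurrences of a letter. For a language $K$ and weights $\alpha,\beta$, the *growth of $\beta$ against $\alpha$* is
$$f(n)=\sup\{\beta(w)\mid w\in K,\ \alpha(w)\le n\},$$
where $\sup\varnothing=0$. We say that $f$ is *finite* if all its values are finite. If $K$ is semilinear and $f$ is finite, then $f(n)=O(n)$, because every period with positive $\beta$-weight must have positive $\alpha$-weight.

Clark and Yoshinaka (2014) discuss three non-semilinear fragments. After relabelling, and erasing the verb in the second, they are:

- Yoruba relative clauses (Kobele 2006): $L_{\rm Y}=\{a^{2^k}\mid k\ge0\}$;
- Old Georgian genitives (Michaelis and Kracht 1997): $L_{\rm OG}=\{a\,ab\,ab^2\cdots ab^k\mid k\ge0\}$;
- Chinese number names (Radzinski 1991): $L_{\rm CN}=\{ab^{k_1}\cdots ab^{k_m}\mid k_1>\dots>k_m\ge0\}$.

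In the last two, the growth of $a$'s against $b$'s is $\Theta(\sqrt n)$. The data are disputed, so conclusions that do not depend on the exact string sets are preferable. If the stacked suffixes of Old Georgian were optional, for instance, the square-root growth would disappear. The greatest number of suffixes would still be quadratic in the number of nouns, and our theorem applies to this weaker property too.

## 3 Preliminaries

The empty word is $\lambda$. For $u\ne\lambda$, we write $u^\omega$ for the infinite word $uuu\cdots$. A *pattern* is a string of letters and variables. A *context* of dimension $d$ is a pattern whose variables are exactly $x_1,\dots,x_d$. **Each variable may occur any positive number of times.** We write $\sigma[\mathbf v]$ for the result of substituting $v_i$ for every occurrence of $x_i$ in $\sigma$. The weight of a tuple is the sum of the weights of its components.

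### 3.1 Parallel multiple context-free grammars

A PMCFG $G$ (Seki et al. 1991) has finitely many nonterminals, each with a positive *dimension*, and finitely many rules
$$A(\boldsymbol\pi):-B_1(\mathbf x_1),\dots,B_k(\mathbf x_k).$$
The variables on the right are distinct, and they are exactly the variables of the tuple of patterns $\boldsymbol\pi$. The rule has *rank* $k$. It is *$c$-copying* if no variable occurs more than $c$ times in $\boldsymbol\pi$.

If each $B_i$ derives $\mathbf v_i$, then $A$ derives $\boldsymbol\pi[\mathbf v_1,\dots,\mathbf v_k]$. The set of tuples derived by $A$ is $\mathcal L(G,A)$. We allow several start symbols, all of dimension 1, and $\mathcal L(G)$ is the union of their languages. Nonterminals that derive nothing are always discarded.

Rules that delete variables add no generative power. One indexes each nonterminal by the set of components that will be used, and drops the children none of whose components is used. We use such rules only in auxiliary grammars where kernels play no part.

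Let $\nu$ and $\nu'$ be nodes of a derivation tree, labelled by $A$ and $B$, with $\nu'$ equal to or below $\nu$. Replace the tuple at $\nu'$ by $(x_1,\dots,x_{\dim B})$ and evaluate upwards to $\nu$. We call the resulting tuple of patterns a *link from $A$ to $B$*, and a *loop* if $A=B$. Each of these variables occurs in the link, and links compose.

### 3.2 Kernels

Let $L=\mathcal L(G)$. Following Clark and Yoshinaka (2014), $G$ has the *$s$-FKP* if each nonterminal $A$ has a set $K_A$ of at most $s$ tuples such that, for every context $\sigma$ of dimension $\dim A$,
$$\sigma[K_A]\subseteq L\iff\sigma[\mathcal L(G,A)]\subseteq L .$$

Our negative results need less than the 1-FKP. Write $\mathbf u\succeq\mathbf v$ if $\sigma[\mathbf u]\in L$ implies $\sigma[\mathbf v]\in L$ for every context $\sigma$. This is a preorder. Moreover, $\mathbf u\succeq\mathbf v$ implies $\boldsymbol\pi[\mathbf u]\succeq\boldsymbol\pi[\mathbf v]$ whenever every variable occurs in $\boldsymbol\pi$.

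**Definition 1** A *kernel labelling* of $G$ assigns a tuple $\mathbf u_A$ to each nonterminal $A$ so that $\mathbf u_S\in L$ for each start symbol $S$, and each rule satisfies
$$\mathbf u_A\succeq\boldsymbol\pi[\mathbf u_{B_1},\dots,\mathbf u_{B_k}].$$
A *single-kernel language* is the language of a PMCFG that has a kernel labelling.

The condition on rules is Clark and Yoshinaka's notion of a correct primal rule, specialised to singletons. Induction on derivations gives
$$\mathbf u_A\succeq\mathbf v\ \text{ for all }\mathbf v\in\mathcal L(G,A),\qquad \mathbf u_A\succeq\boldsymbol\pi[\mathbf u_B]\ \text{ for all links $\boldsymbol\pi$ from $A$ to $B$.}\tag{1}$$

**Lemma 1** *Every PMCFG with the 1-FKP has a kernel labelling.*

*Proof* If $K_A$ is empty, every context accepts $\mathcal L(G,A)$, so any member of that set is a kernel. We may therefore write $K_A=\{\mathbf u_A\}$. The context $x_1$ shows that $\mathbf u_S\in L$.

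Suppose that $\sigma[\mathbf u_A]\in L$, and take a rule for $A$. Then $\sigma[\boldsymbol\pi[\mathbf v_1,\dots,\mathbf v_k]]\in L$ for all $\mathbf v_i\in\mathcal L(G,B_i)$. Fixing all arguments but one gives a context, so we may replace the $\mathbf v_i$ by the $\mathbf u_{B_i}$, one at a time. □

## 4 Intuition

A PMCFG treats all copies of a component alike. A kernel cannot enforce this. Given a word with many occurrences of the kernel's components, we may regard some occurrences as holes and the rest as part of the context. The language must therefore allow a loop to be applied to just some of the copies.

This explains the inequality in $L_{\exp}$. The step $(ab,b)\mapsto(aab,bb)$ adds one $a$ and doubles some of the $b$'s. We cannot insist that it doubles all of them, but it can do no more than that, so the upper bound survives.

One might expect a quadratic bound to be easier. The first components derived by
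$$A(\lambda,b):-\,;\qquad A(ax_1,x_2b):-A(x_1,x_2);\qquad A(ax_1x_2,x_2b):-A(x_1,x_2)$$
form the PMCFG language $\{a^nb^m\mid 0\le m\le n(n+1)/2\}$. Yet this is not a fragment of any single-kernel language.

To see why, think of $\alpha$ as a cost. We show that finite superlinear growth requires a component that has many copies and that can gain $\beta$-weight without gaining cost. At total cost $O(n)$, we can then line up $n$ copies and let each grow independently for up to $n$ steps. There are $n^n$ ways to do this. On the other hand, a PMCFG with finitely many words of each cost has only $2^{O(n)}$ words of cost at most $n$.

The only escape is that different choices produce the same word, which forces the material surrounding the kernel to be periodic. But then the newly produced material contains fresh occurrences of the kernel. These can be rewritten in their turn, and the growth becomes exponential.

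## 5 The power of singleton kernels

### 5.1 A non-semilinear language

**Theorem 1** *The non-semilinear language $L_{\exp}$ has a 2-copying PMCFG of dimension 2 and rank 1 with the 1-FKP. A PMCFG of dimension 1 with a kernel labelling generates a context-free language.*

*Proof* Take the start symbol $S$ and the rules
$$B_1(ab,b):-\,;\qquad B_2(x_1x_2,x_2):-B_1(x_1,x_2);$$
$$B_1(ax_1,x_2x_2):-B_c(x_1,x_2)\quad(c=1,2);$$
$$S(x_1x_2):-B_1(x_1,x_2);\qquad S(ax_1):-S(x_1).$$
By induction on $t$,
$$\mathcal L(G,B_c)=\{(a^{t+1}b^k,\,b^{2^t})\mid t\ge0,\ (c-1)2^t<k\le c2^t\}.$$
The first rule for $S$ thus gives the words $a^{t+1}b^m$ with $2^t<m\le2^{t+1}$, and the second completes $L_{\exp}$. The growth of $b$'s against $a$'s is $2^n$, so the language is not semilinear.

We claim that $(ab^c,b)$ is a kernel for $B_c$ and that $abb$ is a kernel for $S$. Each is derived by its nonterminal, so only one implication needs proof.

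If $\sigma[ab^c,b]\in L_{\exp}$, then $\sigma=a^ix_1\tau$ with $\tau\in\{b,x_2\}^j$, $j\ge1$ and $c+j\le2^{i+1}$. Substituting $(a^{t+1}b^k,b^{2^t})\in\mathcal L(G,B_c)$ gives $a^{i+t+1}b^m$ with
$$2\le m\le(c+j)2^t\le2^{i+t+1}.$$

If $\sigma[abb]\in L_{\exp}$, then $\sigma=a^ix_1b^j$ with $j+2\le2^{i+1}$. For $a^nb^m\in L_{\exp}$ we have $m+j\le2^n+2^{i+1}-2\le2^{n+i}$, since $(2^n-2)(2^i-1)\ge0$. This proves the claim.

For the second assertion, form a context-free grammar by replacing every variable occurrence in each rule pattern with its nonterminal. It generates all of $L$. Conversely, replace the nonterminals in any of its sentential forms by their kernels. The resulting word is initially in $L$, and by Definition 1 each derivation step keeps it in $L$. □

No parameter of the example can be lowered. Grammars of rank 0 generate finite languages, and 1-copying grammars generate semilinear languages (Seki et al. 1991). Single-kernel languages over one letter are regular, by Theorem 2(i) below.

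### 5.2 Counting derivations

The two lemmas of this subsection hold for arbitrary PMCFGs. We first record an elementary observation.

**(P)** Suppose that the nodes of a finite tree have weights in $\mathbb N$, each at least the sum of the weights of its children. If the root has weight $a\ge1$, the nodes of positive weight split into at most $2a-1$ maximal paths of constant weight.

Indeed, the path through the root ends at a node whose positive children have weights $a_1,\dots,a_k<a$ with sum at most $a$. The claim follows by induction from $1+\sum_i(2a_i-1)\le2a-1$.

**Lemma 2** *Suppose that the growth $f$ of $\beta$ against $\alpha$ on $\mathcal L(G)$ is finite. Let $h$ erase the letters on which both weights vanish and fix the others. For each $w\in\mathcal L(G)$, some $w'\in\mathcal L(G)$ with $h(w')=h(w)$ has a derivation tree with $O(\alpha(w)+1)$ nodes. Hence $f(n)\le2^{O(n)}$. If $h$ erases no letter, at most $2^{O(n)}$ words $w\in\mathcal L(G)$ satisfy $\alpha(w)\le n$.*

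*Proof* Choose a smallest derivation tree of a word of $\mathcal L(G)$ with the same $h$-image as $w$. Give each node the weights of its tuple. Since rules do not delete, these weights satisfy the hypothesis of (P). The *supports* of a tuple are the set of components with positive $\alpha$ and the set with positive $\beta$. The *type* of a node consists of its nonterminal and its supports.

We claim that two nodes on a path with the same type and the same $\alpha$ have the same $\beta$. Let $\boldsymbol\pi$ be the loop between them, and let $\mathbf v$ be the lower tuple. The supports of $\boldsymbol\pi[\mathbf z]$ depend only on those of $\mathbf z$, so all iterates $\boldsymbol\pi^t[\mathbf v]$ have the same supports.

Let $c_i\ge1$ be the number of occurrences of $x_i$ in $\boldsymbol\pi$. For $\gamma\in\{\alpha,\beta\}$, the difference $\gamma(\boldsymbol\pi[\mathbf z])-\gamma(\mathbf z)$ is the weight of the letters of $\boldsymbol\pi$ plus $\sum_i(c_i-1)\gamma(z_i)$. Whether it vanishes depends only on the supports of $\mathbf z$. If the claim failed, the iterates would therefore have constant $\alpha$ and unbounded $\beta$. Substituting them into the link from the root would contradict the finiteness of $f$.

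Thus $\beta$ takes boundedly many values along a path of constant $\alpha$. Consider a segment on which both weights are constant. The $h$-image of each tuple there is formed from the nonempty components of the $h$-image of the lowest tuple, each used once, with nothing added. There are boundedly many such arrangements. By minimality, no two nodes on a path have the same nonterminal and the same $h$-image. So paths of constant $\alpha$ have bounded length.

It follows that subtrees with $\alpha=0$ have bounded size. By (P), there are $O(\alpha(w))$ nodes with $\alpha>0$, which gives the bound on the tree. Finally, there are $2^{O(n)}$ derivation trees with $O(n)$ nodes, and each derives a word of length $2^{O(n)}$. □

By a *transducer* we mean a nondeterministic finite automaton whose transitions each read one letter and write a word. It is *functional* if all accepting runs on the same input write the same output.

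**Lemma 3** *If $L$ is a PMCFG language, so are $\{u\#v\mid uv\in L\}$, for any letter $\#$, and the image of $L$ under a functional transducer.*

*Proof* We use deleting rules. For the first assertion, add for each $A$ and $i\le\dim A$ a nonterminal $A^{(i)}$. It derives the tuples of $A$ with an extra component, consisting of the $i$th component with one $\#$ inserted. In a rule, the extra pattern is a copy of $\pi_i$ modified in one of two ways. Either $\#$ is inserted, or one variable occurrence is replaced by the extra component of the corresponding child, which receives the appropriate superscript. New start rules select the extra component.

For the second assertion, refine the nonterminals to record, for each component, the pairs of states joined by a path reading it. For each recorded pair, add a component holding the output of one such path. To form it in a rule, choose a compatible sequence of transitions for the letters of the pattern and of recorded pairs for its variables, and concatenate their outputs. New start rules select a component belonging to an initial and a final state. By functionality, it holds the required output. □

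### 5.3 Rewriting some of the copies

Until Theorem 2, fix a grammar $G$ with a kernel labelling, a regular language $R$, and weights $\alpha,\beta$. Put $L=\mathcal L(G)$ and $K=L\cap R$. Let $f$ be the growth of $\beta$ against $\alpha$ on $K$.

Choose a homomorphism $\varphi$ into a finite monoid such that $\varphi(w)$ determines whether $w\in R$, whether $\alpha(w)=0$, and whether $\beta(w)=0$. Refine the nonterminals of $G$ by recording the $\varphi$-value of every component. Retaining only the start symbols with value in $\varphi(R)$ gives a grammar $H$ for $K$. Each nonterminal $A$ of $H$ inherits a tuple $\mathbf u_A$. Then (1) holds for $H$, with $\succeq$ still referring to $L$. From now on, nonterminals and links are those of $H$.

Fix $\mathbf v_A\in\mathcal L(H,A)$ for each $A$. For a pattern $\tau$ in the variables of $A$, define $\varphi(\tau)$, $\alpha(\tau)$ and $\beta(\tau)$ by evaluating on $\tau[\mathbf v_A]$. Neither $\varphi(\tau)$ nor the vanishing of the two weights depends on the choice of $\mathbf v_A$. The *kernel image* of $\tau$ is
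$$\bar\tau=\tau[\mathbf u_A].$$
We must keep the two evaluations apart, since $\mathbf u_A$ and $\mathbf v_A$ may have different $\varphi$-values.

Call a context $\sigma$ *good for $A$* if $\bar\sigma\in L$ and $\varphi(\sigma)\in\varphi(R)$.

**Lemma 4**

(a) *If $\sigma$ is good for $A$, then $\sigma[\mathcal L(H,A)]\subseteq K$. In particular, $\beta(\sigma)\le f(\alpha(\sigma))$.*

(b) *If $\sigma$ is good for $B$ and $\boldsymbol\rho$ is a link from $B$ to $A$, then $\sigma[\boldsymbol\rho]$ is good for $A$. Every link from a start symbol to $A$ is good for $A$.*

(c) *Let $\boldsymbol\pi$ be a loop at $A$. Obtain $\sigma'$ from a context $\sigma$ by simultaneously replacing, for each $i$, at least one occurrence of $x_i$ by $\pi_i$. Then $\sigma'$ is a context, $\varphi(\sigma')=\varphi(\sigma)$, and $\bar\sigma\in L$ implies $\bar\sigma'\in L$.*

*Proof* Parts (a) and (b) follow from (1), the construction of $H$, and the fact that $x_1$ is good for every start symbol. For (c), every variable occurs in $\boldsymbol\pi$, and $\varphi(\pi_i)=\varphi(x_i)$. Fill the unselected occurrences in $\sigma$ with the components of $\mathbf u_A$. This gives a context $\tau$ with $\tau[\mathbf u_A]=\bar\sigma$ and $\tau[\boldsymbol\pi[\mathbf u_A]]=\bar\sigma'$. Now apply (1). □

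We often use (c) in the following way. Declare one occurrence of each variable in $\sigma$ to be *live*, and do the same in $\boldsymbol\pi$. A *linear step* replaces only the live occurrences in $\sigma$. The result inherits one live occurrence of each variable from $\boldsymbol\pi$, so the step can be repeated. Each step adds a constant to the length of the context. For any weight $\gamma$ and tuple $\mathbf v$, it adds $\gamma(\boldsymbol\pi[\mathbf v])-\gamma(\mathbf v)$ to $\gamma(\sigma[\mathbf v])$.

**Lemma 5** *The set $\beta(K)$ is ultimately periodic. If $f$ is finite and unbounded, then $f(n)=\Omega(n)$.*

*Proof* In a derivation tree of $w\in K$, follow children of greatest $\beta$ down to a leaf. For some constant $c$, the leaf has $\beta\le c$, and a node whose chosen child has weight $m$ has weight at most $c(m+1)$. Thus the $(t+1)$th smallest value of $\beta$ on the path is at most $D_t$, where $D_0=c$ and $D_{t+1}=c(D_t+1)$.

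Let $D=D_N$, where $N$ is the number of nonterminals. If $\beta(w)>D$, two nodes on the path have the same nonterminal and different $\beta$-weights, both at most $D$. Apply linear steps of the loop between them to the link from the root to the lower node, and then substitute the tuple at that node. By Lemma 4 we obtain words $w_t\in K$ with
$$\beta(w_t)=\beta(w)+t\delta,\qquad\alpha(w_t)=\alpha(w)+t\delta'\qquad(t\ge0),$$
where $1\le\delta\le D$ and $\delta'\ge0$.

Hence the elements of $\beta(K)$ above $D$ are closed under adding $D!$, which gives ultimate periodicity. If $f$ is unbounded, such a word $w$ exists, and the words $w_t$ give the linear lower bound. □

### 5.4 The source of superlinear growth

A *sort* is a pair $(A,j)$ with $1\le j\le\dim A$. It is *replicated* if links from start symbols to $A$ contain unboundedly many occurrences of $x_j$.

**Lemma 6** *If $(A,j)$ is replicated, there is a pattern $z$ such that, for every $N\ge1$, some context of length $O(N)$ is good for $A$ and has $(x_jz)^N$ as a factor.*

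*Proof* Take a derivation tree and a node labelled $A$ whose link from the root has sufficiently many occurrences of $x_j$. For each ancestor of this node, count the occurrences of $x_j$ in its link to the node. Going upwards, the count starts at 1, never decreases, and grows by a bounded factor at each step. So two ancestors have the same nonterminal $B$ and different counts.

We obtain a good context for $B$, a loop $\boldsymbol\tau$ at $B$, and a link $\boldsymbol\rho$ from $B$ to $A$. Some variable $x_k$ occurs at least twice in $\boldsymbol\tau$, and $\rho_k$ contains $x_j$.

Apply linear steps of $\boldsymbol\tau$ to the context. Regard live and non-live variables as different symbols, so that a step is a homomorphism $\theta$. Let $g(i)$ be the index of the component of $\boldsymbol\tau$ containing the live $x_i$. The live $x_i$ occurs in $\theta^t(x_{i'})$ exactly when $g^t(i)=i'$. Choose $e\ge1$ with $g^e$ idempotent, and put $\eta=\theta^e$.

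If $i$ is not fixed by $g^e$, it is not in the image of $g^e$. Then $\eta(x_i)$ has no live variables and never changes again. If $i$ is fixed, then $\eta(x_i)=y_ix_iy_i'$, where the live variables of $y_iy_i'$ have indices that are not fixed. Therefore
$$\eta^{t+1}(x_i)=\eta(y_i)^t\,\eta(x_i)\,\eta(y_i')^t .$$
Every step creates a non-live $x_k$, so one of the patterns $\eta(y_i),\eta(y_i')$ contains $x_k$. Call it $\xi$.

After $e(N+2)$ steps we have a good context of length $O(N)$ containing $\xi^{N+1}$. Substitute $\boldsymbol\rho$ into it. Writing $\xi[\boldsymbol\rho]=z_1x_jz_2$, we may take $z=z_2z_1$. □

**Lemma 7** *Suppose that $f$ is finite and not $O(n)$. Then there are a replicated sort $(A,j)$ and a loop $\boldsymbol\pi$ at $A$ such that*
$$\pi_j=l\,x_j\,r,\qquad\alpha(lr)=0<\beta(lr).\tag{2}$$
*The patterns $l$ and $r$ may contain variables, including $x_j$.*

*Proof* Suppose that there is no such loop. We show that $\beta(w)=O(\alpha(w)+1)$ for all $w\in K$. By Lemma 2, we may assume that $w$ has a derivation tree in $H$ with $O(\alpha(w)+1)$ nodes.

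Unfold this tree into a parse tree of $w$. An inner vertex is an occurrence of a component of a derivation node. Its children correspond to the symbols of the pattern that forms this component. Give each vertex the weights of the factor of $w$ below it.

The number of vertices for component $i$ of a node is the number of occurrences of $x_i$ in the link from the root to that node. So only $O(\alpha(w)+1)$ vertices have non-replicated sorts. Since links compose, all inner descendants of a vertex of replicated sort have replicated sorts. The maximal subtrees rooted at vertices of replicated sort therefore number $O(\alpha(w)+1)$. They cover disjoint factors of $w$ and omit $O(\alpha(w)+1)$ letters. It suffices to prove that $\beta=O(\alpha+1)$ for each such subtree.

Within the subtree, two inner vertices on a path with the same sort and the same $\alpha$ have the same $\beta$. Otherwise the loop between their derivation nodes would satisfy (2). So $\beta$ takes at most $T+1$ values on a path of constant $\alpha$, where $T$ is the number of sorts.

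Vertices have boundedly many children. Following children of greatest $\beta$ therefore shows that every vertex with $\alpha=0$ has $\beta$ bounded by a constant. By (P), the remaining vertices form $O(\alpha)$ paths of constant $\alpha$. On each path, at most $T+1$ vertices have a child off the path with positive $\beta$. Hence the subtrees with $\alpha=0$ hanging from these paths contribute $O(\alpha)$ to $\beta$. The letters with positive $\alpha$ also contribute $O(\alpha)$. □

### 5.5 The gap

For the next three lemmas, suppose that $f$ is finite and not $O(n)$. Fix $A,j,\boldsymbol\pi,l,r$ as in Lemma 7, and write $x=x_j$. Reversing all words, patterns and kernels preserves our hypotheses, so we may assume that $\beta(l)>0$. Take $z$ from Lemma 6. From now on, "good" means good for $A$.

Choose $e_0\ge1$ such that $\varphi(l^{e_0})$ and $\varphi(r^{e_0})$ are idempotent. Then $\varphi(l^N)$ is the same for all positive multiples $N$ of $e_0$, and so is $\varphi(r^N)$.

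**Lemma 8** *For all $n,k\ge1$ and $0\le k_1,\dots,k_n\le k$, there is a good context*
$$y\,(l^{k_1}x\,r^{k_1}z)\cdots(l^{k_n}x\,r^{k_n}z)\,y'$$
*such that $|yy'|=O(n+k)$ and every variable occurs in $yy'$. Moreover, $\bar l\ne\lambda$.*

*Proof* Let $d=\dim A$. Apply Lemma 6 with $N=(d+1)(n+1)$, and choose one live occurrence of each variable. These meet at most $d$ copies of $xz$, so some $n$ consecutive copies contain none of them. Perform $k$ linear steps of $\boldsymbol\pi$. During the first $k_i$ steps, also rewrite the distinguished $x$ of the $i$th chosen copy as $lxr$. By Lemma 4(c), the result is good. It has the stated form and length, and its live occurrences lie in $yy'$.

In particular, some context $y\,l^{e_0}x\,r^{e_0}z\,y'$ is good. If $\bar l=\lambda$, it remains good when $l^{e_0}$ is replaced by any positive power of itself. These contexts have constant $\alpha$ and unbounded $\beta$, contrary to Lemma 4(a) and the finiteness of $f$. □

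**Lemma 9** *For every $k\ge0$, the word $\bar x\bar r^{\,k}$ is a prefix of $\bar l^{\,\omega}$.*

*Proof* Suppose not. Choose a sufficiently large positive multiple $e$ of $e_0$, and put $P=\bar l^{\,e}$, $U=\bar x$ and $Q=\bar r^{\,e}$. Then $P\neq\lambda$, and $UQ$ is not a prefix of $P^\omega$. We construct a PMCFG language that violates Lemma 2.

*Blocks.* Let $c=\max(1,|Q|)$, let $\zeta=z\,l^{ec}x\,r^{ec}z$, and let $W=\bar\zeta$. If $Q\ne\lambda$, then $W$ is not a prefix of $Q^\omega$. Otherwise some suffix of $Q^\omega$ would begin with $P^cUQ$. This suffix has period $|Q|$, which divides $|P^c|$, so it would equal $P^\omega$. Then $UQ$ would be a prefix of $P^\omega$.

A *block of index $k$* is a pattern $l^{ek}x\,r^{ek'}\zeta$ with $k,k'\ge1$. All blocks have the same $\varphi$-value, the same $\alpha$-weight and the same set of variables. A block of index $k$ has $\beta$-weight at least $k$.

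The kernel image of a product of blocks determines the sequence of their indices. Indeed, the image begins with $P^kUQ^{k'}W$. Its longest common prefix with $P^\omega$ has length $k|P|+c_1$, where $c_1$ depends only on $P$ and $UQ$. This determines $k$, and we remove $P^kU$. If $Q\ne\lambda$, the longest common prefix of the remainder with $Q^\omega$ determines $k'$ in the same way. In either case we can remove $Q^{k'}W$ and continue.

*An auxiliary language.* Let $\#$ be a new letter. Let $D$ consist of the words $\bar y\#\bar\psi\#\bar y'$ such that $\psi$ is a nonempty product of blocks, $y\psi y'$ is a context, and $\varphi(y\psi y')\in\varphi(R)$. It is a homomorphic image of a regular language, so it is regular. If the indices of $\psi$ are $k_1,\dots,k_m$, map this word to
$$0^{|\bar y|}\;01^{k_1}\cdots01^{k_m}\;0^{|\bar y'|}.$$
A transducer computes this map by checking membership in $D$ and guessing the blocks. It is functional by the preceding paragraph. Let $E$ be the set of its outputs on those words of $D$ that belong to $L$ once the two markers are erased. By Lemma 3, $E$ is a PMCFG language.

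*The growth of 1's against 0's on $E$ is finite.* A bound on the number of 0's leaves finitely many triples $(\bar y,\bar y',m)$. For each triple that occurs, fix one pair of patterns $y,y'$ witnessing membership in $D$.

Consider any input contributing to $E$ with this triple, and let $\bar\psi$ be its middle part. Since $\varphi(\psi)$ and the variables of $\psi$ depend only on $m$, the pattern $y\psi y'$ is a context with value in $\varphi(R)$. Its kernel image is in $L$, so it is good. Lemma 4(a) gives
$$k_1+\dots+k_m\le\beta(y\psi y')\le f(\alpha(y\psi y')).$$
The right-hand side is finite and depends only on the triple.

*Counting.* By Lemma 2, $E$ has at most $2^{O(N)}$ words with at most $N$ zeros. Now take any $(k_1,\dots,k_n)\in\{1,\dots,n\}^n$, and apply Lemma 8 with the $2n$ exponents
$$ek_1,\ ec,\ ek_2,\ ec,\ \dots,\ ek_n,\ ec .$$
We obtain a good context $y\psi y'$ with $|yy'|=O(n)$, where $\psi$ is a product of blocks with indices $k_1,\dots,k_n$. It contributes a word of $E$ with $O(n)$ zeros whose runs of 1's have lengths $k_1,\dots,k_n$. So $E$ has at least $n^n$ words with $O(n)$ zeros, a contradiction. □

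**Lemma 10** $f(n)\ge2^{\Omega(n)}$.

*Proof* Choose a positive multiple $e$ of $e_0|\bar l|$ with $e\ge|\bar x|$. By Lemma 9, $\bar l^{\,e}=\bar xw_0$ for some word $w_0$. Also
$$\bar x\bar r^{\,e}=\bar l^{\,e|\bar r|/|\bar l|}\,\bar x,$$
since both sides are prefixes of $\bar l^{\,\omega}$ of the same length. Put $e'=e+e|\bar r|/|\bar l|$, which is a multiple of $e_0$. Then
$$\overline{xw_0}=\bar l^{\,e},\qquad\overline{l^ex\,r^ew_0}=\bar l^{\,e+e'}.\tag{3}$$

We construct good contexts $y_tl^{N_t}y_t'$ such that every variable occurs in $y_ty_t'$ and $N_t\ge e$ is a multiple of $e_0$. Lemma 8 gives one with $N_0=e$.

Given the $t$th context, let $m=\lfloor N_t/e\rfloor$ and replace $l^{N_t}$ by $(xw_0)^ml^{N_t-em}$. This may change the $\varphi$-value, but by (3) it leaves the kernel image unchanged. Choose live occurrences in $y_ty_t'$. Perform $e$ linear steps, rewriting the $m$ distinguished occurrences of $x$ at each step as well. By Lemma 4(c), the resulting context
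$$y_{t+1}\,(l^ex\,r^ew_0)^m\,l^{N_t-em}\,y_{t+1}'$$
has its kernel image in $L$.

By (3), this is also the kernel image of $y_{t+1}l^{N_{t+1}}y_{t+1}'$, where $N_{t+1}=N_t+e'm$. That context is good, because its three factors have the same $\varphi$-values as $y_t$, $l^{N_t}$ and $y_t'$.

Since $e'\ge e$ and $m\ge N_t/(2e)$, we have $N_{t+1}\ge3N_t/2$. Meanwhile $|y_ty_t'|=O(t+1)$ and $\alpha(l)=0$. So the $t$th context has $\alpha=O(t+1)$ and $\beta\ge(3/2)^t$. Lemma 4(a) and the monotonicity of $f$ complete the proof. □

**Theorem 2** *Let $K$ be a fragment of a single-kernel language, in particular of the language of any PMCFG with the 1-FKP. Let $\alpha,\beta$ be weights, and let $f$ be the growth of $\beta$ against $\alpha$ on $K$.*

(i) *The set $\beta(K)$ is ultimately periodic.*

(ii) *Either $f(n)=\infty$ for all large $n$, or $f$ is bounded, or $f(n)=\Theta(n)$, or $f(n)=2^{\Theta(n)}$. All four cases occur.*

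*Proof* Composing the weights with the homomorphism that defines the fragment reduces the theorem to the case $K=L\cap R$. Part (i) is in Lemma 5.

Suppose that $f$ is finite and unbounded. If $f(n)=O(n)$, Lemma 5 gives $f(n)=\Theta(n)$. Otherwise Lemmas 2 and 10 give $f(n)=2^{\Theta(n)}$.

On $L_{\exp}$, the four cases arise when $(\alpha,\beta)$ is $(0,|\cdot|_a)$, $(0,0)$, $(|\cdot|_a,|\cdot|_a)$ and $(|\cdot|_a,|\cdot|_b)$, respectively. □

**Corollary 1** *No single-kernel language has $L_{\rm Y}$, $L_{\rm OG}$ or $L_{\rm CN}$ as a fragment. Nor does it have a fragment with growth $\Theta(n^k)$ for any real $k>1$.*

*Proof* The language $L_{\rm Y}$ violates (i), and the others violate (ii). □

### 5.6 Kernels of size two

A second kernel element can force a context to have holes at all the copies of a constituent. This removes the restrictions of Theorem 2.

**Theorem 3** *For every PMCFG $G$ there is a PMCFG $G'$ with the 2-FKP, and with the same dimension, rank and copying degree, such that $\mathcal L(G)$ is a fragment of $\mathcal L(G')$.*

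*Proof* In each rule $\rho$, replace the $i$th pattern $\pi_i$ by $\langle_{\rho,i}\,\pi_i\,\rangle$, using new bracket letters. For each nonterminal $A$, add rules $A(\mathbf c_A):-$ and $A(\mathbf c_A'):-$. The components of these tuples are distinct new letters, which we call *dummies*. Restricting $\mathcal L(G')$ to words without dummies and erasing the brackets gives $\mathcal L(G)$.

We show that $\{\mathbf c_A,\mathbf c_A'\}$ is a kernel for $A$. Both tuples are derived by $A$, so one implication is immediate.

Each occurrence of a dummy in a derived word comes from a leaf of the derivation tree. Call the sequence of child indices leading to that leaf its *address*. Inside a bracket $\langle_{\rho,i}$, the $t$th item (a single letter or a bracketed group) corresponds to the $t$th symbol of $\pi_i$. Thus addresses can be read from the word without distinguishing one dummy from another.

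Suppose that $\sigma[\mathbf c_A]$ and $\sigma[\mathbf c_A']$ are in $\mathcal L(G')$, with derivation trees $T$ and $T'$. Corresponding dummy positions have the same address. Let $J$ be the set of addresses of the holes of $\sigma$. Each address in $J$ carries $\mathbf c_A$ in $T$ and $\mathbf c_A'$ in $T'$. So the two words differ at *every* position with an address in $J$, and all these positions are holes.

For any $\mathbf v\in\mathcal L(G',A)$, replacing the leaves of $T$ at the addresses in $J$ by a derivation of $\mathbf v$ therefore gives a derivation of $\sigma[\mathbf v]$. □

## 6 Discussion and conclusion

### 6.1 Related work

The closest earlier work is Sect. 6.2 of Clark and Yoshinaka (2014), from which we take the 1-FKP for PMCFGs, the notion of a correct rule, and the question settled by Theorem 1. Definition 1 is in the spirit of the very weak kernel property that Kanazawa and Yoshinaka (2017) define for context-free grammars. Clark et al. (2016) study learning algorithms for nonlinear tree grammars. Kanazawa and Yoshinaka (2023) and Kuriyama (2026) extend distributional learning for grammars without copying. We know of no earlier classification of growth under a kernel condition.

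Rewriting only some of the copies resembles weak computation in Petri nets, and several of our ingredients have counterparts there. The weak doubling in $L_{\exp}$ is the idea behind the non-semilinear reachability set of Hopcroft and Pansiot (1979). Lemma 5 parallels the regularity of unary matrix languages (Hauschildt and Jantzen 1994). It also parallels the theorem of Leroux et al. (2019) that unbounded functions weakly computable by Petri nets, even with a pushdown, are at least linear. The gap above linear growth has no such counterpart, since Petri nets weakly compute all polynomials with non-negative integer coefficients. It arises because a single-kernel language must permit independent rewriting of copies while being generated by a grammar that copies exactly.

The difficulty that exact copying has with independent variation among copies goes back to Fischer (1968); see also Engelfriet and Skyum (1976). Lemma 2 plays that role here, and Lemma 3 uses standard constructions. The loop in Lemma 6 is akin to the criteria for unbounded ambiguity of Weber and Seidl (1991).

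By Theorem 2(i), single-kernel languages have the constant growth property, although they need not be semilinear. Bourreau et al. (2013) separated these two properties using a restricted substitution operation. Here the separation comes from an assumption made for the sake of learning.

### 6.2 Conclusion

Singleton kernels allow non-semilinear languages, but finite superlinear growth in such languages is necessarily exponential. To accommodate any of the three linguistic examples as a fragment, kernels of size two are necessary and sufficient.

These results concern the representations available to a primal learner whose rules are correct in all contexts. They hold regardless of its running time, and they do not themselves supply a learning algorithm. We have also used only non-negative weights. It remains open whether a similar gap holds for differences of letter counts, which would describe the Parikh images of single-kernel languages more completely.

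## References

Bourreau, P., Kallmeyer, L., & Salvati, S. (2013). On IO-copying and mildly-context sensitive formalisms. In *Formal Grammar*, LNCS 8036 (pp. 1–16).

Clark, A., & Yoshinaka, R. (2014). Distributional learning of parallel multiple context-free grammars. *Machine Learning*, 96, 5–31.

Clark, A., Kanazawa, M., Kobele, G. M., & Yoshinaka, R. (2016). Distributional learning of some nonlinear tree grammars. *Fundamenta Informaticae*, 146(4), 339–377.

Engelfriet, J., & Skyum, S. (1976). Copying theorems. *Information Processing Letters*, 4(6), 157–161.

Fischer, M. J. (1968). *Grammars with macro-like productions*. PhD thesis, Harvard University.

Hauschildt, D., & Jantzen, M. (1994). Petri net algorithms in the theory of matrix grammars. *Acta Informatica*, 31, 719–728.

Hopcroft, J., & Pansiot, J.-J. (1979). On the reachability problem for 5-dimensional vector addition systems. *Theoretical Computer Science*, 8, 135–159.

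Kanazawa, M., & Yoshinaka, R. (2017). The strong, weak, and very weak finite context and kernel properties. In *LATA 2017*, LNCS 10168 (pp. 77–88).

Kanazawa, M., & Yoshinaka, R. (2023). Extending distributional learning from positive data and membership queries. In *ICGI 2023*, PMLR 217 (pp. 8–22).

Kobele, G. (2006). *Generating copies: an investigation into structural identity in language and grammar*. PhD thesis, UCLA.

Kuriyama, T. (2026). The value of finite observation in positive-data learning of multiple context-free languages. arXiv:2605.11644.

Leroux, J., Praveen, M., Schnoebelen, P., & Sutre, G. (2019). On functions weakly computable by pushdown Petri nets and related systems. *Logical Methods in Computer Science*, 15(4).

Michaelis, J., & Kracht, M. (1997). Semilinearity as a syntactic invariant. In *Logical Aspects of Computational Linguistics* (pp. 329–345).

Radzinski, D. (1991). Chinese number-names, tree adjoining languages, and mild context-sensitivity. *Computational Linguistics*, 17(3), 277–299.

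Seki, H., Matsumura, T., Fujii, M., & Kasami, T. (1991). On multiple context-free grammars. *Theoretical Computer Science*, 88(2), 191–229.

Weber, A., & Seidl, H. (1991). On the degree of ambiguity of finite automata. *Theoretical Computer Science*, 88(2), 325–349.

Yoshinaka, R. (2011). Towards dual approaches for learning context-free grammars based on syntactic concept lattices. In *Developments in Language Theory*, LNCS 6795 (pp. 429–440).
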